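# Value iteration in the (s, S) inventory model: undecidability of forecast horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted value iteration for the single-item inventory model with i.i.d. integer demand of finite support, a set-up cost, and linear holding and shortage costs. We show that a tie in the average cost optimality equation at a single stock level allows the exactly optimal finite-horizon decisions to simulate any Turing machine. This happens with a constant order-up-to level and a reorder point that takes two adjacent values. Hence, for rational data and one fixed (large) demand support, it is undecidable whether a forecast horizon exists and whether the reorder points converge. We also show that, for some rational data, the optimal $n$-stage cost minus $n$ times the optimal average cost has a transcendental limit.

*Mathematics Subject Classification*: 90C40, 90B05, 03D35.

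*Key words and phrases*: average cost, value iteration, forecast horizon, $(s,S)$ policy, undecidability.

## 1. Introduction

Gordienko and Hernández-Lerma [4] proved the convergence of value iteration (VI) for average cost Markov control processes under weighted-norm hypotheses. Their Corollary 2.12, following [6], provides a *forecast horizon*: one first decision is optimal for all sufficiently long problems. It requires finite action sets and a unique minimizer in the average cost optimality equation (ACOE). We ask what can happen in the inventory case of their system (5.1) if uniqueness fails at just one stock level.

One would expect a simple answer. Optimal rules have the $(s,S)$ form [10], and Hordijk and Tijms [7] proved, for a positive demand distribution, that the $n$-stage rules are average cost optimal for large $n$. Forecast horizons for deterministic lot sizing are obtained in [2]. We show instead that, for suitable demand distributions, the choice between two tied rules carries out an arbitrary computation (Theorem 2.3). Thus no algorithmically checkable condition is necessary and sufficient for a forecast horizon in this model (Corollary 2.4). The limit of the VI error, denoted by $c_2$ in [4], can also be transcendental for rational data (Proposition 2.6).

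For general finite models, oscillation of the VI policies is classical (see [3]), and finding an optimal first action for a horizon written in binary is EXPTIME-complete [1]. Linear recurrences are encoded in optimal values in [9], and decidable reachability problems for VI are identified in [13]. The constructions in [1, 9] are free to design the transition graph. In the inventory model, one demand distribution and three cost constants determine everything, and the main task is to overcome this restriction. The hardness result for inventory control in [5] uses time-dependent data.

We borrow the simulation of machines by piecewise affine maps from [8, 11]. The idea of folding a network into one unit with delays appears in [12], with time-varying weights. Here the weights must be constant, and the initial condition is imposed by the inventory problem.

The results are stated in Section 2. The theorem and its corollaries are proved in Sections 3 and 4, and Section 5 contains the transcendental example.

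## 2. The model and main results

Fix rational numbers $h,p>0$, the unit holding and shortage costs. The stock evolves as

$$x_{t+1}=(x_t+a_t-\xi_t)^+, \tag{2.1}$$

where the demands $\xi_t$ are i.i.d. copies of a bounded, nonnegative, integer random variable $\xi$. Stocks $x$ and orders $a$ are nonnegative integers with $x+a\le C$. The storage bound $C$ may be infinite. Given a set-up cost $K>0$, the one-stage cost is

$$c(x,a):=K\mathbf 1_{\{a>0\}}+L(x+a),\qquad L(y):=hE(y-\xi)^++pE(\xi-y)^+.$$

The VI functions are $v_0:=0$ and

$$v_n(x):=\min_a\big[c(x,a)+Ev_{n-1}((x+a-\xi)^+)\big]. \tag{2.2}$$

Let $A_n(x)$ be the set of minimizers in (2.2). The *reorder point* $s_n$ is the largest $x$ for which $A_n(x)$ contains a positive order, or $-1$ if there is none. As in [4], put $j_n:=v_n(0)-v_{n-1}(0)$ and $\phi_n:=v_n-v_n(0)$. The ACOE is

$$\varrho^*+\phi^*(x)=\min_a\big[c(x,a)+E\phi^*((x+a-\xi)^+)\big]. \tag{2.3}$$

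**DEFINITION 2.1.** An integer $N$ is a *forecast horizon* at $x$ if $\bigcap_{n\ge N}A_n(x)\ne\emptyset$.

This is the notion used in [4], in which the data remain stationary beyond $N$.

Call a function on $\mathbb R^k$ *elementary* if it is obtained from rational affine functions by finitely many rational linear combinations and positive parts. This class is closed under maxima, minima and composition. It contains the truncation $[u]:=u^+-(u-1)^+$ to $[0,1]$.

**ASSUMPTION 2.2.** The functions $G,H:\mathbb R^k\to\mathbb R$ and the coordinates of $F:\mathbb R^k\to[0,1]^k$ are elementary.

We regard $F$ as one step of a computation, $G$ as its output, and $H$ as its halting test. For $\omega\in[0,1]^k$ let

$$\omega_t:=F^t(\omega),\qquad \tau:=\inf\{t\ge0: H(\omega_t)>0\}.$$

We call $\omega$ *admissible* if either $\tau=\infty$ or $H(\omega_\tau)\ge1$.

**THEOREM 2.3.** *Under Assumption 2.2 there are positive integers $s<S$, $T$, $n_0$, a set $\Xi\subset\{0,\dots,S\}$, and polynomials $K(\omega)$ and $\pi_y(\omega)$, $y\in\Xi$, with rational coefficients, with the following properties. For $\omega\in[0,1]^k$, $K(\omega)$ is positive and $\pi(\omega)$ is a probability distribution with support $\Xi$. If $\omega$ is admissible and $S\le C\le\infty$, the model with set-up cost $K(\omega)$ and demand law $\pi(\omega)$ satisfies:*

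(a) *For all $n\ge1$, $A_n(x)=\{S-x\}$ if $x<s$, $A_n(x)=\{0\}$ if $x>s$, and $A_n(s)\subset\{0,S-s\}$. Moreover, $j_n\to\varrho^*:=L(s)$ geometrically.*

(b) *For every integer $t$ with $0\le t\le\tau$,*

$$A_{(t+5)T-1}(s)=\{0\},\qquad A_{(t+5)T+1}(s)=\{S-s\},$$

*and $A_{n_0+tT}(s)$ equals $\{0\}$, $\{0,S-s\}$ or $\{S-s\}$ according as $G(\omega_t)$ is positive, zero or negative.*

(c) *If $\tau<\infty$, then $A_n(s)=\{0,S-s\}$ and $j_n=\varrho^*$ for all $n\ge(\tau+8)T$.*

(d) *If $C=S$, then Assumptions 2.1–2.4 of [4] hold and $\phi_n$ converges to a solution $\phi^*$ of (2.3). The minimizer in (2.3) is unique at every $x\neq s$, and there are exactly two minimizers at $s$.*

By (d), when $C=S$ the hypotheses of [4, Corollary 2.12] fail only through one additional minimizing action at one state.

**COROLLARY 2.4.** *There are a finite set $\Xi$ and integers $s<S$ such that the following holds for each $S\le C\le\infty$. Take as input a rational set-up cost and a rational demand law on $\Xi$.*

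(a) *It is undecidable whether a forecast horizon exists at $s$, whether $s_n$ converges, and whether $j_n$ is eventually constant.*

(b) *No computable function of the input bounds the least forecast horizon at $s$ whenever one exists.*

(c) *If a horizon $n$ is also given, in binary, deciding whether $A_n(s)$ contains a positive order is EXPTIME-hard.*

With real data, any pattern can be prescribed along an arithmetic progression of horizons.

**COROLLARY 2.5.** *There are $\Xi,s,S,T,n_0$ such that, for every binary sequence $(e_t)_{t\ge0}$, some real set-up cost and demand law on $\Xi$ give $s_{n_0+tT}=s-e_t$ for all $t\ge 0$ and all $S\le C\le\infty$. The optimal first decisions at these horizons are unique.*

**PROPOSITION 2.6.** *There are a rational set-up cost and a rational demand law, of the form in Theorem 2.3, for which $\varrho^*$ is rational and $\lim_n(v_n(0)-n\varrho^*)$ is a Liouville number, hence transcendental.*

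**Remark.** These results concern exact optimality. The supports we construct are very large, the tie at $s$ is exact, and the loss from choosing the wrong one of the two actions at $s$ decays geometrically in $n$.

## 3. Proof of Theorem 2.3

Let $d_n$ be the saving from not ordering at $s$ when $n$ periods remain. For a special family of demand laws we derive a scalar recursion for $d_n$ (Lemmas 3.1 and 3.2). After rescaling, all its coefficients except the first can be prescribed (Lemma 3.3). We then choose them so that the recursion iterates $F$ (Lemma 3.4).

Let $m\ge3$ be odd and put $D:=m^2$. Choose an integer $s>\max(D,pD/h)$ and put $S:=s+D$. Fix a rational $\varepsilon>0$ so small that

$$\sigma:=(m+1)\varepsilon,\qquad \kappa:=p(1-\sigma)-h\sigma$$

satisfy $2\sigma pD<\min(\kappa,h)$. For $\theta\in[0,1]^m$ define the demand law by

$$\begin{gathered}P(\xi=0)=\varepsilon,\qquad P(\xi=S)=1-\sigma,\\ P(\xi=im)=\varepsilon\theta_i,\qquad P(\xi=im+1)=\varepsilon(1-\theta_i)\quad(1\le i\le m).\end{gathered} \tag{3.1}$$

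Let $Y_t$ be the sum of the first $t$ demands, and set

$$K:=\kappa\sum_{t\ge0}E(D-Y_t)^+. \tag{3.2}$$

Since $P(Y_t<D)\le\sigma^t$, we have $\kappa D\le K\le\kappa D/(1-\sigma)\le pD$. Therefore

$$0\le K-\kappa D\le\sigma K,\qquad 2\sigma K<\min(\kappa,h),\qquad K<hs. \tag{3.3}$$

The increment $L(y+1)-L(y)=hP(\xi\le y)-pP(\xi>y)$ is at most $-\kappa$ for $y<s$. It equals $-\kappa$ for $s\le y<S$, and $h$ for $y\ge S$.

For $S\le C\le\infty$ write

$$\psi_n:=-\phi_n,\qquad \bar\psi_n(y):=E\psi_{n-1}((y-\xi)^+),\qquad g_n:=j_n-L+\bar\psi_n,$$

and $d_n:=g_n(s)$ for $n\geq 1$. Put $d_n:=0$ for $n\le0$. Then (2.2) becomes

$$\psi_n(x)=\max\Big\{g_n(x),\ \max_{x<y\le C}g_n(y)-K\Big\}. \tag{3.4}$$

**LEMMA 3.1.** *For $n\ge1$ we have $g_n(S)=K$, $g_n<0$ on $[0,s)$, $g_n>0$ on $(s,S]$, and $\psi_n=g_n^+$ on $[0,S]$. The sets $A_n(x)$, $x\ne s$, are as in Theorem 2.3(a). The set $A_n(s)$ is $\{0\}$, $\{0,D\}$ or $\{D\}$ according as $d_n$ is positive, zero or negative.*

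*Proof.* Suppose that $\psi_{n-1}\le K$ everywhere, $\psi_{n-1}\ge0$ on $[0,S]$, and $\psi_{n-1}=0$ below $s$. This holds for $n=1$. Then $\bar\psi_n\le K$ everywhere and $\bar\psi_n\ge0$ on $[0,S]$. Also $\bar\psi_n(y)\le\sigma K$ for $y<S+s$, because the demand $S$ then leaves a stock below $s$.

By (3.3), the difference $\Gamma(y):=g_n(S)-g_n(y)$ satisfies

$$\begin{aligned}
&\Gamma(y)\ge\kappa(D+1)-\sigma K>K &&(y<s),\\
&\Gamma(y)\le\kappa(D-1)+\sigma K<K &&(s<y\le S),\\
&\Gamma(y)\ge\min(\kappa,h)-\sigma K>0 &&(y<S+s,\ y\ne S),\\
&\Gamma(y)\ge hs-K>0 &&(y\ge S+s).
\end{aligned} \tag{3.5}$$

Thus $S$ is the unique maximizer of $g_n$, and (3.4) at $x=0$ gives $0=g_n(S)-K$. The assertions for $x\le S$ and the induction hypothesis for $\psi_n$ now follow from (3.4) and (3.5).

Finally, $v_{n-1}(x')\le K+v_{n-1}(y')$ whenever $x'\le y'$, since from $x'$ one can order up to the level chosen at $y'$. Hence $g_n(y)-g_n(x)\le K-h$ for $S\le x<y$, and $A_n(x)=\{0\}$ above $S$ as well. ■

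**Remark.** If unmet demand is backlogged, the same induction gives $\psi_n=0$ at negative stocks too. So $v_n$ and $A_n$ are unchanged at nonnegative stocks. Theorem 2.3(a)–(c), the corollaries and Proposition 2.6 therefore also hold with backlogging.

Define

$$P_q(\theta):=\sum_{\substack{i_1+\dots+i_q=m\\ i_1,\dots,i_q\ge1}}\theta_{i_1}\cdots\theta_{i_q},\qquad B_\theta(\zeta):=\sum_{q=1}^mP_q(\theta)\zeta^q(1-\zeta)^{m-q}.$$

Put $u_n:=j_n-L(s)$. Let $u(z)$, $d(z)$ and $d^+(z)$ be the formal generating series of $u_n$, $d_n$ and $d_n^+$, $n\ge1$.

**LEMMA 3.2.** *The cost $K$ is a polynomial in $\theta$ with rational coefficients. With $\zeta:=\varepsilon z$,*

$$u(z)=b(z)-B_\theta(\zeta)d^+(z),\qquad d(z)=b(z)+(\zeta-B_\theta(\zeta))d^+(z). \tag{3.6}$$

*Here $b(z)=\sum_{n=1}^mb_nz^n$, each $b_n$ is a polynomial in $\theta$ with rational coefficients, and $b_m=K\varepsilon^m$.*

*Proof.* For $0\le i\le D$,

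$$g_n(S-i)=u_n+\kappa(D-i)+E\psi_{n-1}((S-i-\xi)^+). \tag{3.7}$$

Taking $i=D$ and using Lemma 3.1 gives

$$d_n=u_n+\varepsilon d_{n-1}^+. \tag{3.8}$$

Next iterate (3.7) from $i=0$ until the accumulated demand reaches or exceeds $D$, or the horizon ends. By Lemma 3.1,

$$K=\sum_{t=0}^{n-1}\big\{P(Y_t<D)u_{n-t}+\kappa E(D-Y_t)^+\big\}+\sum_{t=1}^nP(Y_{t-1}<D=Y_t)\,d_{n-t}^+ .$$

Let $U,V,W$ be the generating series of $P(Y_t<D)$, $P(Y_{t-1}<D=Y_t)$ and $\kappa E(D-Y_t)^+$, respectively. Then

$$U(z)u(z)+V(z)d^+(z)=\frac z{1-z}(K-W(z)). \tag{3.9}$$

Give the demand $0$ level $0$, and the demands $im$ and $im+1$ level $i$. Each level has probability $\varepsilon$. Since $(m-1)(m+1)<D$, we have $Y_t<D$ exactly when no demand equals $S$ and the levels sum to at most $m-1$. Similarly, $Y_t=D$ exactly when no demand equals $S$, the levels sum to $m$, and no demand has the form $im+1$. Counting sequences of levels gives

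$$U(z)=\sum_{t\ge0}\binom{t+m-1}{t}\zeta^t=(1-\zeta)^{-m}.$$

Grouping sequences by their number $q$ of nonzero demands gives

$$V(z)=\sum_{q=1}^mP_q(\theta)\frac{\zeta^q}{(1-\zeta)^q},\qquad W(z)=\sum_{q=0}^{m-1}W_q(\theta)\frac{\zeta^q}{(1-\zeta)^{q+1}},$$

where the $W_q$ are polynomials with rational coefficients. By (3.2), $K=W(1)$.

It follows that $(K-W(z))(1-\zeta)^m$ is a polynomial of degree $m$ in $z$ which vanishes at $z=1$. Its leading coefficient is $-K\varepsilon^m$, because $m$ is odd. Hence

$$b(z):=\frac z{1-z}(K-W(z))(1-\zeta)^m$$

has the stated form. Dividing (3.9) by $U$ and using (3.8) proves (3.6). ■

At $\theta=(1,\dots,1)$ we have $P_q=\binom{m-1}{q-1}$ and $B_\theta(\zeta)=\zeta$, so the feedback in the equation for $d$ vanishes. We perturb this point to obtain recursions of the form

$$\Delta_n=\beta_n+\sum_{l=1}^mw_l\Delta_{n-l}^+\quad(n>-m),\qquad \Delta_n=0\quad(n\le-m), \tag{3.10}$$

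driven by an approximate impulse:

$$\beta_0=1,\qquad \beta_n=0\ \ (n>0),\qquad |\beta_n|\le\delta\ \ (n<0). \tag{3.11}$$

**LEMMA 3.3.** *Let $\delta>0$, and let $(w_2,\dots,w_m)$ range over a bounded set. For every sufficiently small rational $\lambda>0$ there are polynomials $w_1,\theta_1,\dots,\theta_m$ in $(w_2,\dots,w_m)$, with rational coefficients, such that on this set:*

(a) *$w_1\in[1,2]$ and $\theta\in(0,1)^m$;*

(b) *with $\Lambda:=\varepsilon\lambda$, the sequence $\Delta_n:=d_{m+n}/(b_m\Lambda^n)$ satisfies (3.10) and (3.11);*

(c) *$d_n$ and $u_n$ tend to zero geometrically.*

*Proof.* All estimates below are uniform on the bounded set. Choose a rational constant $\theta_1\in(0,1)$ with $4\lambda/3\le1-\theta_1^m\le5\lambda/3$, and define $w_1$ by

$$\sum_{l=1}^mw_l\lambda^l=1-\theta_1^m.$$

Then $w_1\in[1,2]$ for small $\lambda$. The polynomials $\zeta^q(1-\zeta)^{m-q}$, $1\le q\le m$, form a basis of the polynomials of degree at most $m$ that vanish at zero. So we can write

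$$\zeta-\sum_{l=1}^mw_l\lambda^l\zeta^l=\sum_{q=1}^m\widehat P_q\,\zeta^q(1-\zeta)^{m-q}. \tag{3.12}$$

Setting $\zeta=1$ gives $\widehat P_m=\theta_1^m=P_m(\theta)$. For $2\le i\le m$ and $q=m-i+1$,

$$P_q(\theta)=q\theta_1^{q-1}\theta_i+\text{a polynomial in }\theta_1,\dots,\theta_{i-1}.$$

Thus the equations $P_q(\theta)=\widehat P_q$ determine $\theta_2,\dots,\theta_m$ successively. We divide only by rational constants, so the solutions are polynomials in $w_2,\dots,w_m$.

Coefficientwise, the left side of (3.12) is $\theta_1^m\zeta+O(\lambda^2)$. Hence

$$\widehat P_q=\theta_1^m\binom{m-1}{q-1}+O(\lambda^2)=P_q(\theta_1,\theta_1^2,\dots,\theta_1^m)+O(\lambda^2).$$

Induction on $i$ gives $\theta_i=\theta_1^i+O(\lambda^2)$. Since $\lambda/m\le 1-\theta_1^i\le 5\lambda/3$, part (a) follows.

Now (3.6) reads $d_n=b_n+\sum_lw_l\Lambda^ld_{n-l}^+$, with $b_n=0$ for $n>m$. This is (3.10) with $\beta_n=\Lambda^{-n}b_{m+n}/b_m$. The $b_n$ are bounded for $\theta\in[0,1]^m$, and $b_m\ge\kappa D\varepsilon^m$. So $\beta_n=O(\lambda)$ for $n<0$, which proves (b). For small $\lambda$ we also have $\sum_l|w_l|\Lambda^l<1$. Together with (3.8), this gives (c). ■

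**LEMMA 3.4.** *Under Assumption 2.2 there are integers $T>r_*>0$, a number $\delta>0$, and rational affine functions $w_2(\omega),\dots,w_m(\omega)$, where $m=2T-1$, with the following property. If $\omega$ is admissible, $w_1\in[1,2]$, and (3.10) and (3.11) hold, then for all integers $0\le t\le\tau$,*

$$\Delta_{(t+3)T}>0,\qquad \Delta_{(t+3)T+2}<0,\qquad \operatorname{sgn}\Delta_{(t+3)T+r_*}=\operatorname{sgn}G(\omega_t).$$

*If $\tau<\infty$, then also $\Delta_n=0$ for $n\ge(\tau+6)T$.*

*Proof. Step 1: a program.* Consider a loop with memory $(y,\chi)\in[0,3]^k\times[0,3]$. One *pass* computes, from the old memory,

$$\mu:=[3\chi-7],\qquad\text{the output }G(y),\qquad\text{the flag }([H(y)]+2\mu-2)^+.$$

It then replaces the memory by

$$y':=(\omega-\mu\mathbf 1)^++(F(y)-(1-\mu)\mathbf 1)^+,\qquad \chi':=3-(2-\chi)^+,$$

with positive parts taken coordinatewise. The memory stays in its box. If $\chi\le7/3$, the pass loads $y'=\omega$ and the flag is zero. If $\chi\ge8/3$, it computes $y'=F(y)$ and the flag is $[H(y)]$.

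Write a pass as a sequence of assignments to registers,

$$Z_j\leftarrow\Big(\alpha_j+\sum_{i\ne j}\alpha_{ji}Z_i\Big)^+,\qquad j=1,\dots,R, \tag{3.13}$$

arranged in the following order:

1. two constant registers, $Z_1\leftarrow w_1$ and $Z_2\leftarrow1$;
2. copies of the old memory;
3. one register for each inner positive part in the formulas above;
4. an output register, whose argument in (3.13) is $G(y)$;
5. the memory registers;
6. the flag $Z_R$.

The copies read the memory registers, and every other assignment reads only earlier registers. None reads $Z_1$ or the output register. The coefficients $\alpha_{ji}$ are rational constants, $\alpha_1=w_1$, and the other $\alpha_j$ are rational affine functions of $\omega$.

Choose an integer $\bar Z\ge3$ such that all values written in a pass are at most $\bar Z-1$, for all $\omega\in[0,1]^k$, $w_1\in[1,2]$ and memories in the box. Finally, redefine

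$$\alpha_{jR}:=-\bar Z\sum_{i\ne j,R}|\alpha_{ji}|\qquad(j<R). \tag{3.14}$$

This does not affect a pass that starts with flag zero.

*Step 2: the weights.* Put $r_j:=10^{j-1}$ and $T:=2\cdot10^R$. Call a time *active* if its residue modulo $T$ is one of $0,T/2,r_1,\dots,r_R$. The residues $0$ and $T/2$ will carry a clock, and $r_j$ will carry $Z_j$. Let $r_*$ be the residue of the output register. The set $\mathcal D$ of differences of active residues consists of

$$0,\quad T/2,\quad \pm r_j,\quad T/2\pm r_j,\quad r_j-r_i\ \ (i\ne j).$$

A relation $\sum_je_jr_j\equiv0\pmod{T/2}$ with integers $|e_j|\le9$ forces all $e_j=0$. Hence the listed residues are distinct. The same fact gives:

(3.15) *For each inactive $r\in(0,T)$ there is $r'\in\{0,r_1,r_2\}$ with $r'<r$ and $r-r'\notin\mathcal D$.*

Indeed, if $r\notin\mathcal D$, take $r'=0$. If $r\equiv r_1-r_i$ or $r=T/2+r_1$, then $r>T/2$ and $r'=r_2$ works. In all remaining cases $r'=r_1$ works. In the last two situations, $r-r'$ either contains two uncancelled negative terms or has the form $T/2+r_j-r_i$ with $i\ne j$, so it is not in $\mathcal D$.

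For $1\le l\le m=2T-1$ define

$$w_{T/2}:=1,\qquad w_{T/2-r_R}:=-1,\qquad w_{r_j}:=\alpha_j,\qquad w_{(r_j-r_i)\bmod T}:=\alpha_{ji}.$$

Set $w_l:=0$ for all other lags with residue in $\mathcal D$, and $w_l:=-M$ for lags with residue outside $\mathcal D$. Here $M$ is an integer with $M\ge1+\bar Z\sum_lw_l^+$ for all $\omega$ and $w_1$. Note that every positive weight has lag less than $T$.

*Step 3: one pass.* Say that the recursion is *ready at time $tT$ with scale $\gamma>0$* if:

- $\Delta_{tT}=\gamma$, and $\Delta_n\le\gamma\bar Z$ for $(t-1)T<n<tT$;
- $\Delta_n\le0$ at all inactive times in $((t-2)T,tT)$;
- the register contents $Z_j:=\Delta^+_{(t-1)T+r_j}/\gamma$ have flag zero and memory in the box.

Suppose this holds for some $t\ge0$. We claim that:

(i) $\Delta_n\le-\gamma$ at inactive times in $(tT,(t+1)T)$;

(ii) $\Delta_{tT+r_j}/\gamma$ is the argument of the $j$th assignment in the next pass, which we call pass $t$;

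(iii) $\Delta_{tT+T/2}=\Delta_{(t+1)T}=\gamma(1-Z_R)$, where $Z_R\in[0,1]$ is the new flag.

We use induction on time. At an inactive time $tT+r$, take $r'$ from (3.15). The value at $tT+r'$ is at least $\gamma$ and enters (3.10) with weight $-M$. The positive weights contribute at most $\gamma\bar Z\sum_lw_l^+$. This gives (i).

At an active time, only earlier active times contribute, so all contributing lags have residue in $\mathcal D$. At $tT+r_j$, the clock at $tT$ contributes $\gamma\alpha_j$. The latest value of each $Z_i$, $i\ne j$, contributes $\gamma\alpha_{ji}Z_i$. All other active times have weight zero, which gives (ii). The time $tT+T/2$ reads only the clock at $tT$ and the new flag. The time $(t+1)T$ reads only $tT+T/2$. This gives (iii).

If the new flag is zero, the recursion is therefore ready at $(t+1)T$ with the same scale.

If the new flag is one, the clock vanishes by (iii). We check by induction that $\Delta_n\le0$ throughout $[(t+1)T,(t+2)T)$. At inactive times the argument for (i) still applies, with the lag $T+r-r'\le m$. The registers $j<R$ receive no constant term, and their arguments are nonpositive by (3.14). The flag and the clock read only zeros. Since positive weights have lag less than $T$, it follows that $\Delta_n\le0$ for all $n\ge(t+1)T$. Consequently

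$$\Delta_n=0\qquad\text{for all }n\ge(t+3)T. \tag{3.16}$$

*Step 4: the start.* Suppose first that $\beta_n=0$ for $n<0$. The recursion is then ready at time $0$ with scale $1$ and all registers zero. Passes $0$ and $1$ have $\mu=0$ and leave the memory $(\omega,2)$. During these passes, $\Delta_n\le-1$ at all inactive times and at the two flag times. All values are at most $\bar Z-1$, and $\Delta_{2T}=1$.

The finitely many values $\Delta_n$, $-m<n\le2T$, are Lipschitz functions of $(\beta_n)$, uniformly in $\omega$ and $w_1$. So there is $\delta>0$ such that every solution of (3.10) and (3.11) is ready at $2T$, with some scale $\gamma>0$ and with $|\chi-2|\le1/3$.

By Step 3, pass $2$ now loads exactly $\omega$ and leaves $\chi\ge8/3$. Hence pass $t+3$ reads $y=\omega_t$ for $0\le t\le\tau$. Its flag is zero for $t<\tau$ and, by admissibility, one for $t=\tau$. Since the residue $2$ is inactive, the lemma follows from Step 3 and (3.16). ■

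*Completion of the proof of Theorem 2.3.* Take $m$, $\delta$ and $w_2(\omega),\dots,w_m(\omega)$ from Lemma 3.4, and apply Lemma 3.3. The resulting data (3.1) and (3.2) are polynomials in $\omega$ with rational coefficients, and the demand support does not depend on $\omega$.

Part (a) follows from Lemmas 3.1 and 3.3(c). The number $d_{2T-1+n}$ has the sign of $\Delta_n$. Thus Lemmas 3.1 and 3.4, together with (3.8), give (b) and (c), with $n_0:=5T-1+r_*$.

Let $C=S$. The model is finite, so Assumptions 2.1 and 2.4 of [4] hold with a constant weight function. Every action leads to state $0$ with probability at least $1-\sigma$. This gives Assumptions 2.2 and 2.3 of [4], with $\nu$ the point mass at $0$, $h_f\equiv1-\sigma$ and $\alpha=\sigma$.

We have $\psi_n=0$ below $s$ and $\psi_n(s)=d_n^+\to0$. For $x>s$, (3.7) expresses $\psi_n(x)-\varepsilon\psi_{n-1}(x)$ through $u_n$ and the values of $\psi_{n-1}$ below $x$. By induction on $x$, $\psi_n(x)$ converges. Passing to the limit in (3.4) gives (2.3). The margins in (3.5) do not depend on $n$, and $d_n\to0$, so the minimizers are as stated in (d). ■

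## 4. Proofs of the corollaries

We use the stack coding of [11]. A finite or infinite binary word $e_0e_1\dots$ is represented by

$$y=\sum_{i\ge0}(2e_i+1)4^{-i-1}\in[0,1]. \tag{4.1}$$

The word is nonempty exactly when $[4y]=1$, and its first symbol is then $[4y-2]$. Pushing a symbol $e$ gives $(y+2e+1)/4$, and popping it gives $4y-2e-1$.

*Proof of Corollary 2.4.* Fix a machine with two binary stacks that simulates every Turing machine with polynomial overhead. Represent a configuration by the two stack codes and the indicator vector of the control state.

Each transition case is a conjunction of finitely many elementary bits $e_1,\dots,e_q$, with indicator $I=(e_1+\dots+e_q-q+1)^+$. In that case each coordinate is updated by an affine function $f$. Sum $([f]+I-1)^+$ over all cases and truncate the result to $[0,1]$. This gives an elementary map $F$ that performs one step of the machine.

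Let $H$ be the coordinate of the halting state, let $G=0$, and apply Theorem 2.3. Every input word yields an admissible rational $\omega$, and $\tau$ is its halting time. The data $K(\omega)$ and $\pi(\omega)$ are values of fixed polynomials, so they are computable in polynomial time.

(a) If $\tau<\infty$, all three properties hold by Theorem 2.3(c). If $\tau=\infty$, each of the two actions at $s$ is uniquely optimal infinitely often. Then there is no forecast horizon and $s_n$ does not converge. If $j_n$ were eventually constant, it would eventually equal $\varrho^*$. By (3.8) we would then have $d_n\ge0$ for large $n$, contrary to Theorem 2.3(b). So each property is equivalent to halting.

(b) If $\tau<\infty$, the least forecast horizon at $s$ lies between $(\tau+5)T$ and $(\tau+8)T$. A computable bound for it would decide the halting problem.

(c) Given a language in EXPTIME, take a machine that halts in exponential time on its members and runs forever on all other words. From a word we compute in polynomial time the point $\omega$ and a binary integer $t$ such that $\tau\le t$ for members and $\tau=\infty$ otherwise. By Theorem 2.3(b) and (c), the set $A_{(t+9)T-1}(s)$ contains a positive order exactly for members. ■

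*Proof of Corollary 2.5.* Take $k=1$ and

$$F(y):=\big[4y-2[4y-2]-1\big],\qquad G(y):=y-5/8,\qquad H:=0.$$

Let $\omega$ be the code (4.1) of the given sequence. Then $\omega_t$ codes $e_te_{t+1}\dots$, so $G(\omega_t)>0$ if $e_t=1$ and $G(\omega_t)<0$ if $e_t=0$. Now apply Theorem 2.3(a) and (b). ■

## 5. Example

We prove Proposition 2.6 using an orbit with very long affine stretches. For convenience we work on $[-1,1]\times[0,1]^2$, which a rational affine change of the first coordinate turns into the unit cube. With $I:=(2y_1-1)^+$, let

$$F(y_1,y_2,y_3):=\big(y_1+\max(y_1,y_2)-3I,\ \max(y_2-I,y_3),\ y_3/2\big),$$

truncated to this box. Take $H=0$ and $\omega=(1,1,1)$.

The third coordinate of $\omega_t$ is $2^{-t}$. If the first coordinate equals $1$ at time $t$, it is reset to $-1$ and the second becomes $2^{-t}$. The first coordinate then rises in steps of $2^{-t}$ until it equals $2^{-t}$, after which it doubles until it equals $1$. Thus $I=1$ at the times

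$$t_0=0,\qquad t_{i+1}=2^{t_i}+2t_i+2,$$

and $I=0$ at all other times. Moreover,

$$\omega_{t_i+n}=(-1,0,0)+2^{-t_i}(n-1,\,1,\,2^{-n})\qquad(1\le n\le2^{t_i}). \tag{5.1}$$

**LEMMA 5.1.** *If $\Phi$ is elementary and $\eta\in(0,1)$ is rational, then $\Sigma:=\sum_{t\ge1}\eta^t\Phi(\omega_t)$ is rational or a Liouville number.*

*Proof.* At the points (5.1), a rational affine function takes the values

$$e_0+2^{-t_i}(e_1n+e_2+e_32^{-n}), \tag{5.2}$$

with rational $e_0,\dots,e_3$ independent of $i$ and $n$. There is $n_*$ such that, for large $i$ and $n_*\le n\le2^{t_i/2}$, the sign of (5.2) is that of its first nonzero coefficient, if there is one. By induction on the construction of $\Phi$, the values $\Phi(\omega_{t_i+n})$ are given by a single expression (5.2) on a range of this form.

Let $\Sigma_i$ be obtained from $\Sigma$ by using this expression for all $n\ge n_*$. The coordinates of $\omega_t$ are multiples of $2^{-t}$. Summing the geometric series therefore shows that $\Sigma_i$ is rational, with denominator $\exp(O(t_i))$. On the other hand, $|\Sigma-\Sigma_i|\le\exp(-c\,2^{t_i/2})$ for some $c>0$ and all large $i$. So $\Sigma$ is a Liouville number unless it is rational. ■

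*Proof of Proposition 2.6.* Carry out the construction of Section 3 twice, with $G(y)=2y_1-1$ and with $G(y)=2y_1-2$. The two programs have the same registers, so we may use the same $m$, $\varepsilon$ and $\lambda$. In both models the data, the numbers $d_n$, the scale $\gamma$ and $\varrho^*=L(s)$ are rational.

By (3.6) and Lemma 3.3(c),

$$\lim_{n\to\infty}(v_n(0)-n\varrho^*)=\sum_{n\ge1}u_n=b(1)-B_\theta(\varepsilon)\sum_{n\ge1}d_n^+, \tag{5.3}$$

and $B_\theta(\varepsilon)>0$. For $t\ge1$, pass $t+3$ starts with memory $(\omega_t,3)$, so the values it writes are elementary functions $Z_j(\omega_t)$. Since $d_{m+n}=b_m\Lambda^n\Delta_n$, the sum $\sum_nd_n^+$ equals a rational number plus $b_m\gamma\Lambda^{3T}\Sigma$, where

$$\Sigma:=\sum_{t\ge1}\Lambda^{tT}\Big(1+\Lambda^{T/2}+\sum_{j=1}^R\Lambda^{r_j}Z_j(\omega_t)\Big).$$

By Lemma 5.1, each of the two values of $\Sigma$ is rational or Liouville.

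The register values in the two programs differ only in the rational constant $Z_1$ and in the output register. The latter holds $I$ in the first program and $0$ in the second. Hence the two values of $\Sigma$ differ by a rational number plus

$$\Lambda^{r_*}\sum_{i\ge1}\Lambda^{t_iT}.$$

This series is irrational, because its $i$th partial sum has denominator $\exp(O(t_i))$ while the remainder is positive and $O(\Lambda^{t_{i+1}T})$. So in at least one of the two models $\Sigma$ is a Liouville number. The limit (5.3) is a nonconstant rational affine function of $\Sigma$, and is therefore a Liouville number too. ■

In the first model, Theorem 2.3(b) shows that $s_{n_0+tT}=s-1$ exactly when $t$ is one of the $t_i$. Thus the reorder points need not be eventually periodic, even for rational data.
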